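\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\prox}{\mathrm{prox}}

\title{A short convergence proof for switched proximal dynamics in Multi-Agent Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network game with proximal dynamics, every agent repeatedly trades its private cost against its distance from an average of its neighbors. Cenedese, Kawano, Grammatico and Cao gave a convergence theorem for these dynamics over switching networks, under linear regularity and a sufficiently long dwell time. We give a short elementary proof of their theorem. Expanding one square shows that the step of each agent is controlled by the slack in a scalar averaging inequality. Sorting the agents shows that this slack vanishes, and the triangle inequality then turns a cluster point into the limit. The only tool needed is the firm nonexpansiveness of the proximal operator. The proof uses neither the dwell time nor linear regularity, so the theorem holds without them.
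\end{abstract}

\section{Introduction}

\subsection{Motivation: Equilibrium seeking over switching networks}
Robots in a team, or individuals forming an opinion, often have goals of their own and also wish to stay near their neighbors. Proximal dynamics \cite{G} model this compromise: each agent averages the states it receives and applies the proximal operator of its own cost. When the links change over time, the natural target is a state that is an equilibrium for all the networks at once. The question is whether the agents find such a state whenever one exists.

\subsection{Literature overview: Network games and common fixed points}
Convergence over time-varying doubly stochastic networks was established in \cite{G}. The row-stochastic case is the subject of the main theorem of Cenedese, Kawano, Grammatico and Cao \cite[Th.~1]{CKGC}. Their proof shows that each update operator is averaged in a Hilbert norm of its own, and takes a linear rate for it from \cite{BNP}. It then converts between the norms at every switch, offsets the loss by a dwell time, and concludes with a multiple-Lyapunov-function theorem \cite{L}. Later work allows arbitrary switching by changing the update rule, using the Perron--Frobenius eigenvectors of the networks: see \cite[Th.~4]{CBKGC} and, with coupling constraints, \cite{CBGC}. For the unchanged rule, \cite[Sec.~IV-C]{CBKGC} points to the lack of a common Hilbert norm as the obstacle.

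A related literature treats time-invariant local maps with a common fixed point, on which the agents are to agree. Fullmer and Morse \cite{FM} prove that long compositions of the updates are paracontractions in a block maximum norm, and then apply a theorem of Elsner, Koltracht and Neumann \cite{EKN}. Proskurnikov, Calafiore and Cao \cite[Th.~8]{PCC} rely instead on the theory of recurrent averaging inequalities \cite{PC,PCC}. As stated, these results do not cover \cite[Th.~1]{CKGC}, in which the local maps switch and an equilibrium need not be a consensus.

\subsection{Contribution of the paper}
We prove \cite[Th.~1]{CKGC} from a single inequality for a single agent (Lemma~\ref{lem:agent}). Because this inequality bounds the step of the agent directly, the proof only ever compares two consecutive times. It needs no weighted norms, eigenvectors, convergence rates or products of matrices, and it quotes no convergence theorem. It also applies to every switching signal.

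Several ingredients have precedents. The block maximum norm is the one used in \cite{FM}. Viewing the distances to a fixed point as a solution of an averaging inequality is the idea of \cite{PC,PCC}, and squared distances are expanded in a similar way in \cite{NL}. That such solutions reach a common limit is known \cite{PC,PCC}; we prove the case we need in a few lines by sorting, a familiar device in those works and in \cite{HT}. Our last step is a variant of the cluster-point argument of \cite{EKN}. What we add is Lemma~\ref{lem:agent} as the link between these ideas, and the resulting proof for network games.

\subsection{Organization of the paper}
After an example in Section~\ref{sec:example}, we describe the game in Section~\ref{sec:setup}. Section~\ref{sec:static} states the inequality for one network, and Section~\ref{sec:switch} states the convergence theorem. Section~\ref{sec:end} concludes. Both proofs are in the Appendix.

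\subsection{Basic notation}
We write $\bN=\{0,1,\dots\}$ and $\bN[1,N]=\{1,\dots,N\}$. The Euclidean inner product and norm are $\langle\cdot|\cdot\rangle$ and $\|\cdot\|$. Stacking $x^1,\dots,x^N\in\bR^n$ gives $\bx=[x^1;\cdots;x^N]$, whose block maximum norm is $\|\bx\|_\infty:=\max_i\|x^i\|$.

\subsection{Operator-theoretic notation}
The fixed points of a map $T$ form the set $\fix(T)$. The map is \emph{linearly regular} if the distance from any $\bx$ to $\fix(T)$ is at most a constant times $\|\bx-T\bx\|$.

Let $f:\bR^n\to\bR\cup\{+\infty\}$ be proper, lower semi-continuous and convex, and let $q>0$. Then $\prox_f^q(z)$ denotes the unique minimizer of $f(\cdot)+\frac q2\|\cdot-z\|^2$. This map is \emph{firmly nonexpansive} \cite[Prop.~12.28]{BC}: for $p=\prox_f^q(z)$ and $p'=\prox_f^q(z')$,
\begin{equation}\label{eq:fne}
\|p-p'\|^2\le\langle p-p'\,|\,z-z'\rangle .
\end{equation}
Indeed, $q(z-p)$ and $q(z'-p')$ are subgradients of $f$ at $p$ and $p'$, and adding the two subgradient inequalities gives \eqref{eq:fne}.

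\section{Illustrative scenario: Two confined robots}
\label{sec:example}
Two robots are confined to the closed unit discs centered at $(0,1+h)$ and $(0,-1-h)$, where $h\ge0$. At every step, each robot moves to the point of its disc nearest to a weighted average of the two positions. The weights are positive and are drawn from a finite list, in any order. Whatever the weights, the only equilibrium is the pair of closest points $(0,h)$, $(0,-h)$.

For $h>0$ the two projections have no common fixed point, so the hypothesis of \cite{FM,PCC} fails. For $h=0$ the linear regularity required in \cite{CKGC} fails: two robots placed at $(t,0)$ are at distance $|t|$ from their equilibrium positions, yet each moves by only $\sqrt{1+t^2}-1\le t^2/2$. Theorem~\ref{th:main} below gives convergence in both cases.

\section{Technical setup and problem formulation}
\label{sec:setup}
We use the model of \cite{CKGC}. Agent $i\in\bN[1,N]$ has a state $x^i\in\bR^n$ and a cost $f^i$, which equals $+\infty$ outside its constraint set $\mathcal X^i$.

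\smallskip
\begin{assumption}[Local costs]\label{ass:cost}
Each $f^i:\bR^n\to\bR\cup\{+\infty\}$ is proper, lower semi-continuous and convex.
\hfill$\square$
\end{assumption}
\smallskip

A network is given by a matrix $P=[a_{i,j}]\in\bR^{N\times N}$. We say that $i$ \emph{listens to} $j$ if $a_{i,j}>0$. A second matrix $Q=\mathrm{diag}(q_1,\dots,q_N)$ records how strongly each agent is drawn to its neighbors.

\smallskip
\begin{assumption}[Network and weights]\label{ass:net}
The entries of $P$ are nonnegative and each row sums to $1$. Every agent listens to itself. The graph is strongly connected, that is, every nonempty proper subset of the agents has a member that listens to an agent outside it. All the $q_i$ are positive.
\hfill$\square$
\end{assumption}
\smallskip

\begin{definition}[Network equilibrium]
A vector $\bar\bx\in\bR^{nN}$ is a network equilibrium if, for every $i$, the point $\bar x^i$ minimizes
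$f^i(\cdot)+\frac{q_i}{2}\|\cdot-\sum_j a_{i,j}\bar x^j\|^2$.
\hfill$\square$
\end{definition}

\section{Time-invariant proximal dynamics}
\label{sec:static}
On a fixed network, one round of updates is the map $T$ given by
\begin{equation}\label{eq:T}
(T\bx)^i:=\prox_{f^i}^{q_i}\big(\textstyle\sum_j a_{i,j}x^j\big),\qquad i\in\bN[1,N].
\end{equation}
In \cite{CKGC} it is written $\boldsymbol{\prox}_{\boldsymbol f}^{Q\otimes I_n}\circ(P\otimes I_n)$. Its fixed points are the network equilibria. We need only one fact about it.

\smallskip
\begin{lemma}[One-agent inequality]\label{lem:agent}
Let Assumptions~\ref{ass:cost} and~\ref{ass:net} hold. For $\bx,\by\in\bR^{nN}$, put $\boldsymbol u:=\bx-\by$ and $\boldsymbol v:=T\bx-T\by$. Then, for every $i$,
\begin{equation}\label{eq:agent}
\|v^i\|^2+a_{i,i}\|v^i-u^i\|^2\le\textstyle\sum_j a_{i,j}\|u^j\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:ne}
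\|T\bx-T\by\|_\infty\le\|\bx-\by\|_\infty .
\end{equation}
\hfill$\square$
\end{lemma}
\smallskip

The norm in \eqref{eq:ne} depends on neither $P$ nor $Q$, so nothing is lost when the network changes.

\section{Time-varying proximal dynamics}
\label{sec:switch}

\subsection{Time-varying setup}
As in \cite[Sec.~V-A]{CKGC}, the network and the diagonal weight matrix now switch among finitely many modes.

\smallskip
\begin{assumption}[Finitely many modes]\label{ass:modes}
Each of the pairs $(P_1,Q_1),\dots,(P_M,Q_M)$ satisfies Assumption~\ref{ass:net}.
\hfill$\square$
\end{assumption}
\smallskip

Let $T_m$ be the map \eqref{eq:T} for $(P_m,Q_m)$. A switching signal $\sigma:\bN\to\bN[1,M]$ generates the dynamics
\begin{equation}\label{eq:dyn}
\bx(k+1)=T_{\sigma(k)}\,\bx(k).
\end{equation}

\begin{definition}[Persistent network equilibrium]
The points of $\mathcal E:=\bigcap_{m=1}^M\fix(T_m)$ are called persistent network equilibria (PNWE).
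\hfill$\square$
\end{definition}
\smallskip

\begin{assumption}[Existence]\label{ass:exist}
$\mathcal E\neq\emptyset$.
\hfill$\square$
\end{assumption}

\subsection{Proximal dynamics without dwell time}

\begin{theorem}[Global convergence]\label{th:main}
Let Assumptions~\ref{ass:cost}, \ref{ass:modes} and~\ref{ass:exist} hold. For every switching signal and every $\bx(0)\in\bR^{nN}$, the sequence \eqref{eq:dyn} converges. Its limit is fixed by $T_m$ for each mode $m$ that occurs infinitely often. In particular, if all modes occur infinitely often, the limit is a PNWE.
\hfill$\square$
\end{theorem}
\smallskip

\begin{remark}
Theorem~\ref{th:main} contains \cite[Th.~1]{CKGC}. That theorem is the last assertion above under three more hypotheses: the sets $\mathcal X^i$ are compact, the maps $T_m$ are linearly regular, and consecutive switches are more than $\tau$ steps apart, with $\tau$ large enough. Here every $\tau$ is allowed, which also covers the explicit bound in \cite[Rem.~2]{CKGC}. That the $Q_m$ are diagonal is a standing assumption of \cite[Sec.~V-A]{CKGC}. There each $Q_m$ is moreover chosen to suit $P_m$, which we do not require.
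\hfill$\square$
\end{remark}
\smallskip

\begin{remark}
The proof in \cite{CKGC} starts from a decay estimate, under a single mode $m$, for the distance to $\mathcal E$. Linear regularity of $T_m$ concerns the distance to $\fix(T_m)$, so that route needs a further argument relating the two sets. The proof below needs no such comparison.
\hfill$\square$
\end{remark}

\section{Conclusion and Outlook}
\label{sec:end}
Convergence of switched proximal dynamics follows from firm nonexpansiveness and from the fact that any $r<N$ agents listen to at least $r+1$ agents. For finitely many networks, neither a dwell time nor a change of the update rule is necessary. Finiteness enters the proof twice: it bounds the positive entries of the $P_m$ from below, and it provides the number $\varepsilon$ in Step~2. It would be interesting to find an equally short argument for infinite families of networks, such as those considered in \cite{CBKGC}.

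\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:agent}}
By \eqref{eq:fne}, $\|v^i\|^2\le\sum_j a_{i,j}\langle v^i|u^j\rangle$. Since the $a_{i,j}$ are nonnegative and $\sum_j a_{i,j}=1$,
\begin{align*}
a_{i,i}&\|v^i-u^i\|^2\le\textstyle\sum_j a_{i,j}\|v^i-u^j\|^2\\
&=\|v^i\|^2-2\textstyle\sum_j a_{i,j}\langle v^i|u^j\rangle+\sum_j a_{i,j}\|u^j\|^2\\
&\le-\|v^i\|^2+\textstyle\sum_j a_{i,j}\|u^j\|^2 .
\end{align*}
This is \eqref{eq:agent}. The right-hand side of \eqref{eq:agent} is at most $\|\boldsymbol u\|_\infty^2$, which gives \eqref{eq:ne}.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:main}}
Write $P_{\sigma(k)}=[a_{i,j}(k)]$, and let $a>0$ be the smallest positive entry of $P_1,\dots,P_M$.

\smallskip
\emph{Step 1: The steps tend to zero.}
Fix $\bar\bx\in\mathcal E$ and put $w_i(k):=\|x^i(k)-\bar x^i\|^2$. With $\bx=\bx(k)$ and $\by=\bar\bx$, inequality \eqref{eq:agent} gives
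\begin{multline}\label{eq:w}
w_i(k+1)+a\|x^i(k+1)-x^i(k)\|^2\\
\le\textstyle\sum_j a_{i,j}(k)\,w_j(k).
\end{multline}
Sort the numbers $w_i(k)$ as $s_1(k)\ge\dots\ge s_N(k)$. By \eqref{eq:w}, $s_1(k)$ is nonincreasing. Hence it has a limit $\rho$, and $(\bx(k))$ is bounded.

Let $1\le r<N$, and take $r$ agents with the largest values of $w_i(k+1)$. At time $k$ they listen to themselves and, by strong connectivity, to at least one more agent. Among these $r+1$ agents, some $j$ has $w_j(k)\le s_{r+1}(k)$. One of the chosen $r$ agents, say $i$, has $a_{i,j}(k)\ge a$, so \eqref{eq:w} yields
\[
s_r(k+1)\le w_i(k+1)\le(1-a)\,s_1(k)+a\,s_{r+1}(k).
\]
Since also $s_{r+1}(k)\le s_1(k)$, it follows that $s_r(k)\to\rho$ implies $s_{r+1}(k)\to\rho$. By induction $s_N(k)\to\rho$, so every $w_i(k)$ tends to $\rho$. The right-hand side of \eqref{eq:w} then tends to $\rho$ as well, and therefore $\|\bx(k+1)-\bx(k)\|_\infty\to0$.

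\smallskip
\emph{Step 2: A cluster point is the limit.}
Let $\bz$ be a cluster point of $(\bx(k))$. As there are finitely many modes, there is an $\varepsilon>0$ such that, for every $m$,
\[
\|T_m\bz-\bz\|_\infty<3\varepsilon\quad\Longrightarrow\quad T_m\bz=\bz .
\]
By Step~1, we can choose $K$ such that $\|\bx(K)-\bz\|_\infty<\varepsilon$ and $\|\bx(k+1)-\bx(k)\|_\infty<\varepsilon$ for all $k\ge K$.

Suppose that $k\ge K$ and $\|\bx(k)-\bz\|_\infty<\varepsilon$. By \eqref{eq:ne},
\begin{multline*}
\|T_{\sigma(k)}\bz-\bz\|_\infty\le\|T_{\sigma(k)}\bz-T_{\sigma(k)}\bx(k)\|_\infty\\
+\|\bx(k+1)-\bx(k)\|_\infty+\|\bx(k)-\bz\|_\infty<3\varepsilon .
\end{multline*}
Thus $T_{\sigma(k)}\bz=\bz$, and \eqref{eq:ne} gives
\[
\|\bx(k+1)-\bz\|_\infty\le\|\bx(k)-\bz\|_\infty<\varepsilon .
\]
By induction, from time $K$ on, every mode that is used fixes $\bz$ and $\|\bx(k)-\bz\|_\infty$ is nonincreasing. Since $\bz$ is a cluster point, $\bx(k)\to\bz$.
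\hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem{G}
S.~Grammatico, ``Proximal dynamics in multiagent network games,'' \emph{IEEE Trans. Control of Network Systems}, vol.~5, no.~4, 2018.

\bibitem{CKGC}
C.~Cenedese, Y.~Kawano, S.~Grammatico, and M.~Cao, ``Towards time-varying proximal dynamics in multi-agent network games,'' arXiv:1811.04391, 2018.

\bibitem{BNP}
H.~H. Bauschke, D.~Noll, and H.~M. Phan, ``Linear and strong convergence of algorithms involving averaged nonexpansive operators,'' \emph{J. Math. Anal. Appl.}, vol.~421, no.~1, 2015.

\bibitem{L}
D.~Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{CBKGC}
C.~Cenedese, G.~Belgioioso, Y.~Kawano, S.~Grammatico, and M.~Cao, ``Asynchronous and time-varying proximal type dynamics in multiagent network games,'' \emph{IEEE Trans. Automatic Control}, vol.~66, pp.~2861--2867, 2021. Numbering as in arXiv:1909.11203.

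\bibitem{CBGC}
C.~Cenedese, G.~Belgioioso, S.~Grammatico, and M.~Cao, ``Time-varying constrained proximal type dynamics in multi-agent network games,'' arXiv:1911.08443, 2019.

\bibitem{FM}
D.~Fullmer and A.~S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' arXiv:1703.05233, 2017.

\bibitem{EKN}
L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numerische Mathematik}, vol.~62, pp.~305--319, 1992.

\bibitem{PCC}
A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.

\bibitem{PC}
A.~V. Proskurnikov and M.~Cao, ``Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities,'' arXiv:1703.06853, 2017.

\bibitem{NL}
A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

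\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automatic Control}, vol.~58, no.~1, 2013.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}

\end{document}
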